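# When Signs Matter in Counting Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed Counting (Li, SODA 2009) estimates the αth frequency moment with few counters when α is near 1, provided that the data are non-negative. We ask how much this proviso is worth for general statistics, and which statistics it makes countable.

For linear sketches with real-valued counters, it is worth at most a polynomial factor for every non-negative concave statistic $g$ of $D$ frequencies. A sketch with $k$ counters for non-negative vectors yields a sketch with $\mathrm{poly}(k,1/\epsilon,\log D)$ counters for $g(|x|)$ on signed vectors, losing a factor $1+\epsilon$ in accuracy. If $g$ is concave only in the αth powers of the frequencies, with $1\le\alpha=1+\Delta\le2$, the conversion costs a further factor $D^{O(\Delta)}$. Some such statistics require $D^{\Omega(\Delta)}$.

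For arbitrary algorithms with free randomness, we characterize the polynomially bounded, monotone, subadditive statistics that have a polylogarithmic approximation in polylogarithmic space and passes. In the strict-Turnstile model they are exactly those within a polylogarithmic factor of a Lévy exponent. If the statistic also has diminishing returns, the corresponding projection can be taken non-negative, as in Compressed Counting.

Finally, a polynomially bounded norm has a one-pass, constant-factor, logarithmic-space strict-Turnstile algorithm exactly when it embeds linearly into $\ell_{1/2}$ with constant distortion on non-negative inputs. These equivalences allow a polynomial change in the range of the frequencies.

## 1 Introduction

One counter computes the sum of a non-negative vector, whereas the sum of absolute values of a signed vector needs a sketch. Li [15] showed that this advantage persists for the moments $F_{(\alpha)}=\sum_i x_i^\alpha$ with α near 1. His Compressed Counting (CC) uses maximally skewed stable projections, whose analysis requires entries of one sign. This study examines that requirement for whole classes of statistics.

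### 1.1 The Models

A stream of increments and decrements defines a vector $x$ with $D$ coordinates. In the *strict-Turnstile* model, $x\ge0$ at all times. Li's *relaxed* model requires this only at the end. In the *general* model the signs are arbitrary, and a statistic $g$ of non-negative vectors is evaluated at $|x|=(|x_i|)_i$.

A *$K$-approximation* is an output that lies in $[g,Kg]$ with probability at least 0.9. Random bits are free throughout. We use two measures of cost.

* A *linear sketch with $k$ counters* is a random matrix $A\in\mathbb R^{k\times D}$ and a measurable decoder that sees $A$ and $Ax$. It must work for each fixed real input.
* A *streaming algorithm* has arbitrary transitions. Its *cost* is its number of passes times its number of memory bits. It has *range $N$* if it works on all integer streams of the model whose frequencies stay at most $N$ in absolute value.

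### 1.2 Previous Work

Symmetric stable projections are due to Indyk [9]. After [15], non-negativity was exploited for moments and entropy in [7, 11, 16]. Jayram and Woodruff [12] proved polynomial bit lower bounds for signed cascaded norms with inner norm $\ell_1$. For outer exponent at most 2, these norms are easy on non-negative data.

Characterizations are known for monotone sums $\sum_i f(x_i)$ [5] and for symmetric norms [4]. Pettie and Wang [18] showed that every Lévy exponent can be sketched, and Cohen [8] sketched sums of Laplace exponents. We prove approximate converses for statistics that need be neither separable nor symmetric.

The closest result is due to Andoni, Krauthgamer and Razenshteyn [2]. An $s$-bit protocol that $K$-approximates a norm on all vectors gives a linear embedding into $\ell_{1-\Delta}$ with distortion $O(sK/\Delta)$. Their theorem does not cover the promise $x\ge0$ or non-homogeneous statistics, and it fails for general metrics [14].

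### 1.3 A Transition at α = 1

For $1\le\alpha\le2$, call $g:\mathbb R_+^D\to\mathbb R_+$ *α-concave* if $u\mapsto g(u_1^{1/\alpha},\dots,u_D^{1/\alpha})$ is concave.

Theorem 4.1 removes the sign restriction from every linear sketch of every such statistic. With $\alpha=1+\Delta$, it turns $k$ counters into
$$\big(k\,\epsilon^{-1}D^{\Delta}\log D\big)^{O(1)}$$
counters and loses only a factor $1+\epsilon$. Theorem 4.2 shows that a factor $D^{\Omega(\Delta)}$ is unavoidable. Thus non-negativity can save a power of the dimension at every fixed $\alpha>1$, while at $\alpha=1$ it saves only a polynomial in $k$, $1/\epsilon$ and $\log D$.

### 1.4 Which Statistics Can Be Counted

Theorem 5.1 treats polynomially bounded, monotone, subadditive statistics. It converts any multi-pass algorithm into an explicit integral form for the statistic, and identifies the forms available in each model. Theorem 6.1 treats polynomially bounded norms and one-pass algorithms. It replaces the number of bits in the bound of [2] by the number of words, in both the strict and the general model.

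Both theorems lose a factor proportional to the space in the approximation. They do not characterize $(1+\epsilon)$-approximation.

### 1.5 Skewed Noise

CC uses skewed stable variables as projection weights. We use a truncated skewed 1-stable law as *noise on the input*. Since the noise is positive, it cannot decrease a monotone statistic. Since its mean is only logarithmic, a small multiple of it barely increases a concave one. Yet its heavy tail blurs every low-dimensional projection at a scale that signed sketches can resolve.

### 1.6 Paper Organization

Section 2 describes the statistics covered. Section 3 analyzes the noise, and Section 4 removes the sign restriction. Sections 5 and 6 give the characterizations. The longer proofs are in the appendices.

## 2 Three Types of Statistics

### 2.1 Concave Statistics

The moment $F_{(\beta)}$ is α-concave for $0<\beta\le\alpha$. Concave examples include $F_{(1)}$ times the Shannon entropy or a conditional entropy, the optimal clustering cost of points with weights $x$, and the minimum cut of a graph with capacities $x$.

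### 2.2 Subadditive Statistics

Fix an integer $n\ge\max(D,100)$ and put $X=\{0,\dots,n\}^D$. A *subadditive statistic* is a monotone function $g:\mathbb Z_+^D\to\mathbb R_+$ with
$$g(0)=0,\qquad g(x+y)\le g(x)+g(y),\qquad 1\le g(e_i)\le n .$$
Thus $1\le g\le n^3$ on $X\setminus\{0\}$. The statistic has *diminishing returns* if it is concave in each coordinate separately. This holds for $F_{(\alpha)}$ with $\alpha\le1$. It also holds for all subadditive statistics that depend only on the support, such as matching size.

### 2.3 Norms

We consider norms $g$ on $\mathbb R^D$ with $1\le g(x)\le n\|x\|_1$ for non-zero integer $x$. They need not be monotone. In the general model, a norm is evaluated at $x$ itself.

## 3 Properties of Skewed Noise

Let $D\ge2$, $\mathcal M=\{1,2,4,\dots,2^{\lceil\log_2D\rceil}\}$ and $L=|\mathcal M|$. Define
$$\xi_i=\sum_{m\in\mathcal M}m\,\delta_{i,m}\,t_{i,m},$$
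where $\delta_{i,m}$ is Bernoulli with mean $1/m$, $t_{i,m}$ is uniform on $[0,1]$, and all are independent. Positive jumps of size about $m$ occur at rate $1/m$, as in a maximally skewed 1-stable law.

**LEMMA 3.1.** *Let $g$ be α-concave with $\alpha=1+\Delta$, let $0<\epsilon\le1$, and put $\eta=\epsilon/(600LD^\Delta)$. For $x\ge0$, the vector $y_i=x_i(1+\eta\xi_i)$ satisfies $g(x)\le g(y)\le(1+\epsilon)g(x)$ with probability at least 0.99.*

*Proof:* The function $G(u)=g(u^{1/\alpha})$ is concave and non-negative on the orthant. Hence it is monotone, and $G(\lambda u)\le\lambda G(u)$ for $\lambda\ge1$. In particular $g(y)\ge g(x)$ always.

Minkowski's inequality gives $\|\xi_i\|_{L_\alpha}\le\sum_m m^{1-1/\alpha}\le2LD^\Delta$. So
$$\mathrm E(1+\eta\xi_i)^\alpha\le(1+\epsilon/300)^2\le1+\epsilon/100 .$$
By Jensen's inequality, $\mathrm Eg(y)\le(1+\epsilon/100)g(x)$. Apply Markov's inequality to $g(y)-g(x)$. □

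Write TV for total variation distance.

**LEMMA 3.2.** *Let $u_1,\dots,u_D\in\mathbb R^q$ satisfy $\sum_i\|u_i\|_2\le P$, and $\sum_i|\langle c,u_i\rangle|\ge1$ for all unit vectors $c$. Then $Z=\sum_i\xi_iu_i$ satisfies, for every $e\in\mathbb R^q$,*
$$\mathrm{TV}(Z+e,Z)\le0.02+10^6P^4\|e\|_2 .$$

*Proof:* See Appendix A. □

## 4 Removing the Sign Restriction

### 4.1 Two Sketches for Signed Data

**LEMMA 4.1** (Sohler and Woodruff [19]). *For $k\ge2$, let $C$ be a suitably scaled matrix of independent Cauchy variables with $O(k\log k)$ rows. For each $W\in\mathbb R^{D\times k}$, with probability at least 0.99,*
$$\|W\theta\|_1\le\|CW\theta\|_1\le O(k\log k)\|W\theta\|_1\quad\text{for all }\theta\in\mathbb R^k .$$

The next lemma follows from standard $\ell_1$ sampling.

**LEMMA 4.2.** *There is a random matrix $S$ with $\mathrm{poly}(1/\gamma,1/\delta,\log D)$ rows with the following property. For fixed $z\in\mathbb R^D$ and $\sigma\in[-1,1]^D$, a decoder given $S$, $Sz$ and $\sigma$ estimates $\sum_i\sigma_i|z_i|$ within $\gamma\|z\|_1$, with probability at least $1-\delta$.*

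*Proof:* See Appendix B. □

We will apply this lemma in a basis chosen after the stream has ended. That device also appears in [17, 19].

### 4.2 The Conversion

**THEOREM 4.1.** *Let $g$ be α-concave, with $\alpha=1+\Delta\in[1,2]$, and let $0<\epsilon\le1$. Suppose a linear sketch with $k$ counters $K$-approximates $g(x)$ for all $x\in\mathbb R_+^D$. Then a linear sketch with $(k\,\epsilon^{-1}D^\Delta\log(2D))^{O(1)}$ counters $(1+\epsilon)K$-approximates $g(|x|)$ for all $x\in\mathbb R^D$. All implied constants are absolute.*

*Proof:* Assume $k\ge2$. Let $A$ be the given matrix, with columns $a_i$. Draw ξ independently of $A$ and put $y_i=x_i(1+\eta\xi_i)$, with η as in Lemma 3.1.

On input $A|y|$, the given decoder answers in $[g(|x|),(1+\epsilon)Kg(|x|)]$ with probability at least 0.89. This interval does not depend on ξ. It therefore suffices to produce a vector whose *law*, given $A$, is close to that of $A|y|$.

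*The counters.* Let $W=\mathrm{diag}(x)A^{\mathsf T}$. Store
$$CW\qquad\text{and}\qquad S\,\mathrm{diag}(y)A^{\mathsf T},$$
with independent $C$ and $S$ from Lemmas 4.1 and 4.2. Both are linear in $x$. We take $\delta=0.01/k$ and choose γ below.

*A basis.* Condition on $A$ and on a matrix $C$ for which Lemma 4.1 holds. A known multiple $E$ of $CW$ satisfies
$$\|E\theta\|_2\le\|W\theta\|_1\le\kappa\|E\theta\|_2,\qquad\kappa=k^{O(1)} .$$
Hence the decoder knows $H=(\ker E)^\perp=\mathrm{span}\{a_i:x_i\ne0\}$. If $H=0$, then $A|y|=0$ and we are done. Otherwise choose a basis $b_1,\dots,b_q$ of $H$ for which the vectors $Eb_j$ are orthonormal.

The map $Ja=(\langle b_j,a\rangle)_j$ restricts to a bijection from $H$ to $\mathbb R^q$. Put $v_i=Ja_i$, $u_i=|x_i|v_i$ and $P=k\kappa$. For every unit vector $c$,
$$1\le\sum_i|\langle c,u_i\rangle|\le\kappa,\qquad\text{and hence}\qquad\sum_i\|u_i\|_1\le P .$$
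None of these objects depends on ξ. In the new coordinates the target is
$$V=JA|y|=\sum_i|y_i|v_i=\sum_iu_i+\eta\sum_i\xi_iu_i .$$

*An estimate.* Fix $j$ and let $z_i=y_iv_{ij}$. Multiplying the second stored matrix by $b_j$ gives $Sz$. Also $V_j=\sum_i\mathrm{sign}(v_{ij})|z_i|$. By Lemma 4.2 and a union bound, with probability 0.99 we obtain $\hat V$ with
$$\|\hat V-V\|_1\le\gamma\sum_i(1+\eta\xi_i)\|u_i\|_1 .$$
The sum has mean at most $2P$. So $\|\hat V-V\|_1\le200P\gamma$ with probability at least 0.98.

*Hiding the error.* Set $\beta=\eta/(10^8P^4\sqrt k)$ and $\gamma=\beta/(10^4P)$. Draw $e$ uniformly from $[-\beta,\beta]^q$. Shifting this cube by a vector $w$ changes its law by at most $\|w\|_1/(2\beta)$, so
$$\mathrm{TV}(\hat V+e,V+e)\le0.03 .$$
Lemma 3.2, applied to $e/\eta$, gives $\mathrm{TV}(V+e,V)\le0.03$.

Feed $(J|_H)^{-1}(\hat V+e)$ to the given decoder. It succeeds with probability at least $0.89-0.01-0.06=0.82$. The median of a constant number of copies restores 0.9. The number of counters is polynomial in $k$, $1/\gamma$ and $\log D$, as claimed. □

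### 4.3 The Dependence on Δ Is Necessary

Let $D=d^2$ and $g_\alpha(x)=\big(\sum_i(\sum_j|x_{ij}|)^\alpha\big)^{1/\alpha}$. This norm is α-concave, because $(\sum_ju_j^{1/\alpha})^\alpha$ is concave. For $x\ge0$ it is the $\ell_\alpha$ norm of the row sums, so $O(1)$ stable counters give a 2-approximation.

The following is a real-counter version of the cascaded-norm lower bound of [12].

**THEOREM 4.2.** *Let $\alpha=1+\Delta\in[1,2]$. A linear sketch with $k$ counters that $K$-approximates $g_\alpha$ on signed vectors has $kK=\Omega(D^{\Delta/(2\alpha)})$.*

*Proof:* See Appendix C. □

## 5 Characterizing Subadditive Statistics

### 5.1 From an Algorithm to One Projection

The next lemma applies to norms, and to $x\mapsto g(|x|)$ for a subadditive statistic $g$. Its proof follows the direct-sum method of [1, 2, 3], using only inputs that keep the promise of the model. The saving in its last sentence comes from using many scales at once, an idea used for moments in [13].

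**LEMMA 5.1.** *Let $g:\mathbb Z^D\to\mathbb R_+$ be even and subadditive, with $g(0)=0$ and $g\ge1$ elsewhere. Suppose an algorithm of cost $s$ and range $n^{18}$ $K$-approximates $g$. Let $Y$ consist of the integer vectors with $\|y\|_\infty\le n^8$, restricted to $y\ge0$ in the strict model. Put $\Lambda=24000sK$.*

*For each $1\le r\le n^7$ there is a finitely supported random $\theta\in[-\pi,\pi]^D$ such that $\psi_r(y)=\mathrm E(1-\cos\langle\theta,y\rangle)$ satisfies, for all $y\in Y$,*
$$\psi_r(y)\le\Lambda g(y)/r,\qquad\text{and}\qquad\psi_r(y)\ge0.1\ \text{ if }g(y)\ge r. \tag{5.1}$$

*If $g$ is a norm and the algorithm uses one pass and $k\log_2n$ bits, with $k\ge1$, then $s$ may be replaced by $k$.*

*Proof:* See Appendix D. □

We also need an elementary inequality. For $|\theta|\le\pi$ and an integer $\tau\ge1$,
$$\frac1\tau\sum_{t=1}^\tau(1-\cos t\theta)\ge\frac1{50}\min(1,\tau^2\theta^2). \tag{5.2}$$
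If $\tau|\theta|\le\pi$, use $1-\cos a\ge2a^2/\pi^2$. If $\pi<\tau|\theta|<2\pi$, apply this to the first $\lfloor\tau/2\rfloor\ge\tau/3$ terms. Otherwise use $|\sum_t\cos t\theta|\le\pi/|\theta|\le\tau/2$.

### 5.2 Three Forms

Write $x^2=(x_i^2)_i$. For a finite measure ν, consider
$$\begin{aligned}
\text{the cosine form:}\quad&\Psi(x)=\int_{\mathbb R^D}(1-\cos\langle\theta,x\rangle)\,d\nu(\theta),\\
\text{the Gaussian form:}\quad&\Psi(x)=\int_{\mathbb R_+^D}(1-e^{-\langle\rho,x^2\rangle})\,d\nu(\rho),\\
\text{the skewed form:}\quad&\Psi(x)=\int_{\mathbb R_+^D}(1-e^{-\langle\rho,x\rangle})\,d\nu(\rho).
\end{aligned}$$
We say that $g$ has such a form *with distortion $B$* if $g\le\Psi\le Bg$ on $X$.

The cosine form is a symmetric Lévy exponent. The skewed form equals $-\log\mathrm Ee^{-\langle Z,x\rangle}$, where $Z\ge0$ is the sum of a Poisson process of intensity ν. CC with $\alpha<1$ is the limiting case in which ν lies on the coordinate axes with density proportional to $\rho^{-1-\alpha}$.

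**THEOREM 5.1.** *Suppose an algorithm of cost $s$ and range $n^{18}$ $K$-approximates a subadditive statistic $g$.*

*(a) In the strict model, $g$ has a cosine form with distortion $O(sK\log n)$.*

*(b) In the general model, $g$ has a Gaussian form with distortion $O(sK\log n)$.*

*(c) In the strict model, if $g$ has diminishing returns, then it has a skewed form with distortion $O(sK\log^2n)$.*

*Conversely, a form with distortion $B$ gives a one-pass $2B$-approximation of range $n$ using $\mathrm{polylog}(nB)$ bits. For the cosine form it works in the strict and relaxed models. For the other two forms it works in the general model.*

*Proof:* (a) Put $\Psi=20\sum_r r\psi_r$, summing over the powers of two $1\le r\le n^3$. Each term $r\psi_r(x)$ is at most $\Lambda g(x)$. For $x\ne0$, the largest $r\le g(x)$ contributes at least $g(x)$ to Ψ.

The same summation proves (b) and (c) once we have functions of the required form that satisfy (5.1) on $X$ up to constants. In (c) the upper bound will carry an extra factor $O(\log n)$.

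(b) Fix $x\in X$. Independently for each $i$ with $x_i>0$, let $y_i$ be 0 with probability 1/2, and otherwise uniform on $\{\pm1,\dots,\pm x_i\}$. Put $y_i=0$ elsewhere. Then $g(|y|)\le g(x)$, and (5.2) gives
$$0\le\mathrm E\cos(\theta_iy_i)\le1-\min(1,\theta_i^2x_i^2)/100 .$$
Averaging the upper bound in (5.1) over $y$ gives $\mathrm E\min(1,\langle\theta^2,x^2\rangle)=O(\Lambda g(x)/r)$.

If $g(x)\ge r$, average the lower bound over all sign changes of $x$. This gives $\mathrm E\min(2,\langle\theta^2,x^2\rangle/2)\ge0.1$. Take $\rho=\theta^2$ and use $\frac12\min(1,a)\le1-e^{-a}\le\min(1,a)$.

(c) Let $m^*$ be the power of two in $[32n^2,64n^2)$. For each power of two $m\le m^*$, draw independent
$$y_i=m\cdot\mathrm{Binomial}(x_i,1/(2m)).$$
Then $y\in Y$ and $\mathrm Ey_i\le x_i$. Jensen's inequality, applied one coordinate at a time, gives $\mathrm Eg(y)\le g(x)$.

The identity $|1-p+pe^{\mathrm ia}|^2=1-2p(1-p)(1-\cos a)$ gives
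$$|\mathrm E_ye^{\mathrm i\langle\theta,y\rangle}|\le e^{-\langle\rho^{(m)},x\rangle},\qquad\rho_i^{(m)}=\frac{1-\cos m\theta_i}{4m}\ge0 .$$
So $\mathrm E(1-e^{-\langle\rho^{(m)},x\rangle})\le\Lambda g(x)/r$. With $\rho=\sum_m\rho^{(m)}$, subadditivity of $1-e^{-a}$ gives
$$\mathrm E(1-e^{-\langle\rho,x\rangle})=O(\Lambda\log n)\,g(x)/r .$$

If $|\theta_i|\ge\pi/(2m^*)$, then some $m$ has $m|\theta_i|\in[\pi/2,\pi]$. Therefore $|\theta_i|\le4\pi\rho_i+\pi/(2m^*)$ always. When $g(x)\ge r$,
$$0.1\le\mathrm E\min\Big(2,\sum_ix_i|\theta_i|\Big)\le8\pi\,\mathrm E(1-e^{-\langle\rho,x\rangle})+0.05,$$
which is the required lower bound.

*Converse.* We use the construction of [18]. For the cosine form, let $Z_t$ be the randomly signed sum of a Poisson process of intensity $t\nu$. Then $\mathrm E\cos\langle Z_t,x\rangle=e^{-t\Psi(x)}$. Round the entries of $Z_t$ to multiples of $2\pi/n^4$ and keep the counter modulo $2\pi$.

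Polylogarithmically many such counters estimate $e^{-t\Psi(x)}$ within 0.01 for all $t=2^{-j}$ with $0\le j\le\log_2(2Bn^3)$. If $x\ne0$, some estimate lies in $[0.3,0.7]$, and any such estimate determines $\Psi(x)$ within a factor 2. If there is none, output 0.

The other two forms, evaluated at $|x|$, are cosine forms in the signed vector $x$. Take $\theta_i$ to be $\sqrt{2\rho_i}$ times a standard Gaussian, or $\rho_i$ times a standard Cauchy variable, independently over $i$. □

### 5.3 Functions of the Support

On indicator vectors, $1-e^{-\langle\rho,x\rangle}$ is the probability that a random set meets the support of $x$. Part (c) therefore has the following consequence.

**COROLLARY 5.1.** *Suppose a subadditive statistic depends only on the support and has a strict-Turnstile $K$-approximation of cost $s$ and range $n^{18}$. Then it is within a factor $O(sK\log^2n)$ of a weighted coverage function.*

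The linear dependence on $s$ here, and in (b) and (c), is optimal up to logarithms. Let $g$ be the largest number of non-zero entries in a row of a $d\times d$ array. One distinct-elements sketch per row gives $K=2$ and $s=d\,\mathrm{polylog}(n)$.

For fixed ρ, put $a=\frac1d\sum_{ij}(1-e^{-\rho_{ij}})$. The mean of $1-e^{-\langle\rho,x\rangle}$ is at most $\min(1,a)$ when $x$ indicates a random full row. It is at least $1-e^{-a}$ when $x$ indicates one independent random entry in each row. These inputs have $g=d$ and $g=1$, so the distortion is at least $d/2$.

## 6 Norms in Logarithmic Space

For norms, the form can be taken to be a frequency moment of a linear image of the stream.

**THEOREM 6.1.** *Let $g$ be a norm as in Section 2.3. Suppose a one-pass strict-Turnstile algorithm of range $n^{18}$ $K$-approximates $g$ using $k\log_2n$ bits, with $k\ge1$. For every $\alpha=1-\Delta\in[1/2,1]$ there is a matrix $T$ such that*
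$$g(x)\le\|Tx\|_\alpha\le O\big(kK\min(1/\Delta,\log n)\big)\,g(x)\qquad(x\in X).$$
*For an algorithm in the general model, the same holds on $\{-n,\dots,n\}^D$.*

*Proof:* See Appendix E. □

Conversely, suppose such a $T$ has distortion $B$. Then $O(1)$ symmetric α-stable projections of $Tx$ give an $O(B)$-approximation of range $n$ [9]. With high probability, their weights on $x$ are at most $(nB)^{O(1)}$. Rounding the weights to multiples of $n^{-4}$ gives counters of $O(\log(nB))$ bits.

Hence constant approximation in logarithmic space is equivalent to constant distortion into $\ell_{1/2}$, up to a polynomial change of range.

## 7 Conclusion

For linear sketches of concave statistics, the sign restriction of Compressed Counting can always be removed at polynomial cost. For $(1+\Delta)$-concave statistics, the worst-case cost gains a factor $D^{\Theta(\Delta)}$. For subadditive statistics with diminishing returns, non-negative projections achieve whatever a polylogarithmic-cost algorithm achieves, up to a polylogarithmic factor in the approximation.

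We have not determined the constant in the exponent $\Theta(\Delta)$, nor extended Theorem 4.1 to non-linear algorithms. The forms in Sections 5 and 6 come from linear programming duality, and we give no efficient way to find them.

## A Proof of Lemma 3.2

Ignore zero vectors and write $p_i=\|u_i\|_2$. The hypotheses give $P\ge1$. By Cauchy–Schwarz,
$$\sum_iu_iu_i^{\mathsf T}/p_i\succeq I/P .$$
Put $\tau=12800P^3$ and keep only the indices with $p_i\ge1/(\tau D)$. The omitted terms have total trace at most $1/\tau$, so the remaining sum is at least $I/(2P)$.

For a kept index, let $m_i\in\mathcal M$ be the least power of two that is at least $\max(1,1/(\tau p_i))$. Call $i$ *active* if $\delta_{i,m_i}=1$, and let
$$\Gamma=\sum_{i\text{ active}}m_i^2u_iu_i^{\mathsf T}.$$
Then $\mathrm E\Gamma=\sum_im_iu_iu_i^{\mathsf T}\succeq I/(2P\tau)$. Terms with $m_i=1$ are deterministic, and the others have $m_ip_i\le2/\tau$. Hence
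$$\mathrm E\|\Gamma-\mathrm E\Gamma\|_F^2\le\sum_{m_i>1}m_i^3p_i^4\le8P/\tau^3 .$$
By Chebyshev's inequality, $\Gamma\succeq I/(4P\tau)$ except with probability $128P^3/\tau=0.01$.

The expected number of active indices is $\sum_i1/m_i\le\tau P$. So there are at most $100\tau P$ of them, except with probability 0.01.

Condition on Bernoulli variables for which both events hold. The least-squares solution of $e=\sum_{i\text{ active}}c_im_iu_i$ has $\|c\|_2^2\le4P\tau\|e\|_2^2$. Thus $\|c\|_1\le20P\tau\|e\|_2$. Adding $e$ to $Z$ amounts to shifting each active $t_{i,m_i}$ by $c_i$. This changes their joint law by at most $\|c\|_1\le10^6P^4\|e\|_2$. □

## B Proof of Lemma 4.2

Estimate $\|z\|_1$ by Cauchy projections [9]. For $z\ne0$, it remains to average $\sigma_I$ over $O(\gamma^{-2}\delta^{-1})$ independent indices with $\Pr(I=i)=|z_i|/\|z\|_1$. We draw them by exponential scaling, as in [10]. For the analysis, normalize $\|z\|_1=1$.

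Let $z_i'=z_i/E_i$ with independent standard exponentials $E_i$. The index of the largest $|z_i'|$ has the required law. By memorylessness, the largest value is $1/E$ and the next is at most $1/(E+E')$, for independent standard exponentials $E,E'$. Their gap is therefore at least $b^3/2$, except with probability $O(b)$. Also
$$\Pr(\|z'\|_2>1/b)\le\sum_i\mathrm E\min(1,b^2z_i^2/E_i^2)\le2b .$$

CountSketch [6] with $O(b^{-8}\log(D/b))$ counters estimates every $z_i'$ within $b^4\|z'\|_2/5$, except with probability $b$. It thus finds the largest coordinate, except with probability $O(b)$. Take $b$ to be a small multiple of $\gamma^2\delta^2$, and apply a union bound over the samples. □

## C Proof of Theorem 4.2

Put $t=20000k$. Choose $N=td$ independent uniform positions, and form $z$ by adding an independent standard Gaussian at each. Independently, let $x$ have random signs on one uniform row and zeros elsewhere.

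Fix the sketch matrix $A$. Given the positions, $Az$ is Gaussian with covariance $\Gamma=\sum a_pa_p^{\mathsf T}$, summed over the chosen positions with multiplicity. Let $\ell_p=a_p^{\mathsf T}\Gamma^+a_p$, with $\ell_p=\infty$ if $a_p$ is outside the range of Γ.

For a fresh uniform position $p$, the quantity $\ell_p/(1+\ell_p)$ is the leverage score of $a_p$ among $N+1$ exchangeable vectors. These scores sum to at most $k$. So $\mathrm E\min(1,\ell_p)\le2k/N$.

Consequently, with probability 0.99, the $\ell_p$ in the row of $x$ sum to at most 0.01. This sum is the mean of $(Ax)^{\mathsf T}\Gamma^+(Ax)$ over the signs. Shifting a Gaussian changes its law by at most the Mahalanobis length of the shift, so
$$\mathrm{TV}(Az,A(z+x))\le0.11 .$$

The $\ell_1$ norm of each row of $z$ has second moment at most $t^2+t$. Hence $g_\alpha(z)\le b:=200td^{1/\alpha}$ with probability 0.99. In that case $g_\alpha(z+x)\ge d-b$.

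If $d>(K+1)b$, the sketch distinguishes $z$ from $z+x$ with advantage at least 0.78, a contradiction. Thus $kK=\Omega(d^{1-1/\alpha})$. □

## D Proof of Lemma 5.1

Put $Q=n^{18}$ and $G=\mathbb Z_Q^D$. Let $\mathcal P$ be the convex hull of the functions $1-\cos\langle\theta,\cdot\rangle$, for $\theta\in(2\pi/Q)\mathbb Z^D\cap[-\pi,\pi]^D$. It contains 0. If $f$ maps $G$ to real unit vectors, Parseval's identity shows that
$$y\mapsto\tfrac12\,\mathrm E_{w\in G}\|f(w+y)-f(w)\|_2^2\quad\text{belongs to }\mathcal P. \tag{D.1}$$

**Duality.** By linear programming duality, it suffices to prove the following. For all weights $\lambda_y\ge0$ on $Y\setminus\{0\}$ and $\mu_x\ge0$ on $\{x\in Y:g(x)\ge r\}$, some $\psi\in\mathcal P$ satisfies
$$\sum_x\mu_x(\psi(x)-0.1)+\sum_y\lambda_y(\Lambda g(y)/r-\psi(y))\ge0 .$$
If $\mu=0$, take $\psi=0$. Otherwise normalize $\sum_x\mu_x=1$. The choice $\psi=0$ still works unless $\sum_y\lambda_yg(y)<0.1r/\Lambda$, so assume this. We will find ψ with
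$$\sum_y\lambda_y\psi(y)\le0.04,\qquad\psi(x)\ge0.14\ \text{ for all }x\in Y\text{ with }g(x)\ge r. \tag{D.2}$$

Let $t=600s$ and take a positive integer $m\ge2t\sum_y\lambda_y$. A *step* is a random vector that equals $y\ne0$ with probability $t\lambda_y/m$, and is otherwise 0. It is 0 with probability at least 1/2. Independent steps $y_1,\dots,y_m$ satisfy
$$\mathrm E\sum_jg(y_j)<r/(400K). \tag{D.3}$$

**Hellinger distance.** Write $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2$. Recall that $\mathrm{TV}^2\le h\le\mathrm{KL}$. Suppose Π has law $P_y$ given a step $y$, and has marginal law $\bar P$. Then
$$\mathrm E\,h(P_y,P_0)\le2\,\mathrm E\,h(P_y,\bar P)+2h(P_0,\bar P)\le6I(\Pi;y). \tag{D.4}$$

**A protocol.** Given $u,v\in G$, represented in $\{0,\dots,Q-1\}^D$, Alice inserts $u$ and Bob deletes $v$. They run the algorithm by exchanging its memory, and Bob announces whether the output is at least $r/2$. Transitions on illegal streams may be fixed arbitrarily. The transcript Π has at most $2s$ bits. Let ζ denote the algorithm's random bits.

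Draw $w$ uniformly from $G$. Give step $j$ to Alice or Bob according to a fair coin $\sigma_j$. Alice uses $w$ plus her steps, and Bob uses $w$ minus his. By independence and symmetry,
$$I(\Pi;y_1\mid w,\sigma,\zeta)\le2s/m .$$

Fix ζ and $\sigma_2,\dots,\sigma_m$. Let $P(a,b)$ be the transcript law when Alice starts from $a$, Bob starts from $b$, and they privately draw and apply steps $2,\dots,m$. Define
$$\psi(y)=\tfrac12\,\mathrm E\,h\big(P(w+y,w+y),P(w,w)\big),$$
averaging over $w$, ζ and the coins. By (D.1), $\psi\in\mathcal P$.

**The upper bound.** According to $\sigma_1$, the transcript has law $P(w+y_1,w)$ or $P(w,w-y_1)$. Apply (D.4) in both cases, and substitute $w+y_1$ for $w$ in the second. This gives
$$\mathrm E\,h\big(P(w+y_1,w),P(w,w)\big)+\mathrm E\,h\big(P(w+y_1,w),P(w+y_1,w+y_1)\big)\le24s/m .$$
The triangle inequality for $\sqrt h$ gives $\mathrm E\psi(y_1)\le24s/m$. That is, $\sum_y\lambda_y\psi(y)\le0.04$.

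**The lower bound.** Let $x\in Y$ have $g(x)\ge r$, and put $z=\sum_{j\ge2}y_j$. By (D.3), $\sum_{j\ge2}g(y_j)<r/(2K)$ with probability at least 0.99. On this event,
$$g(z)<r/(2K),\qquad g(x+z)\ge g(x)-g(z)>r/2 .$$
Since $\|y\|_1\le n^9g(y)$ on $Y$, both $z$ and $x+z$ then have $\ell_1$ norm at most $n^{17}$.

Bob's vector is uniform and independent of the steps. So, except with probability $n^{17}/Q\le0.01$, no coordinate wraps around. The final vector is then $z$ in the experiment $P(w,w)$, and $x+z$ in the experiment $P(w+x,w)$. In the strict model these vectors are non-negative. All insertions precede all deletions, so the streams are legal.

Bob's announcement is therefore positive with probability at most 0.12 in the first experiment and at least 0.88 in the second. Hence
$$\mathrm E\,h\big(P(w+x,w),P(w,w)\big)\ge0.76^2 .$$

The probability of a transcript factors into a function of $a$ times a function of $b$. The arithmetic-geometric mean inequality then gives the Pythagorean lemma of [3]:
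$$h(P(a,b),P(a',b))+h(P(a,b'),P(a',b'))\le2h(P(a,b),P(a',b')).$$
Take $a=b=w$ and $a'=b'=w+x$. Then $\psi(x)\ge0.76^2/4>0.14$, proving (D.2).

**Norms and one pass.** Define Λ, $t$ and the steps with $k$ in place of $s$. Let $u$ be uniform in $G$, and let Π be the memory after inserting $u$. Draw independent steps $y_{l,j}$ for $1\le l\le\lfloor\log_2n\rfloor$ and $1\le j\le m$. Set
$$v_0=u,\qquad v_l=v_{l-1}-2^l\sum_jy_{l,j}\quad\text{in }G.$$
Each $v_l$ is uniform and independent of the steps. The steps of level $l$ are independent of $(\Pi,v_{l-1},\zeta)$. Thus, with $H$ denoting entropy,
$$I(\Pi;y_{l,1},\dots,y_{l,m}\mid v_l,\zeta)=H(\Pi\mid v_l,\zeta)-H(\Pi\mid v_{l-1},\zeta).$$
These terms sum to at most $k\log_2n$. For some $l$ the term is at most $2k$, and so $I(\Pi;y_{l,1}\mid v_l,\zeta)\le2k/m$.

Let $z$ be the sum of all scaled steps of levels at most $l$, except $2^ly_{l,1}$. Given ζ, let $P(a)$ be the law of the memory after inserting $a+z$ modulo $Q$. Define
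$$\psi(y)=\tfrac12\,\mathrm E\,h\big(P(w+2^ly),P(w)\big).$$
This lies in $\mathcal P$, by (D.1) with the frequencies multiplied by $2^l$. By (D.4), $\mathrm E\psi(y_{l,1})\le6k/m$, which gives the first part of (D.2).

By homogeneity and (D.3), the norms of the terms of $z$ sum to less than $2^lr/(2K)$ with probability at least 0.99. Both $z$ and $2^lx+z$ then have $\ell_1$ norm at most $n^{17}$. Let Bob delete $w$ and compare the output with $2^lr/2$. As before, he distinguishes $P(w)$ from $P(w+2^lx)$ with advantage 0.76 whenever $g(x)\ge r$. So $\psi(x)\ge0.76^2/2$, completing (D.2). □

## E Proof of Theorem 6.1

Let $\Lambda=24000kK$. If $\Lambda>n$, John's theorem and Khintchine's inequality already give distortion $O(\sqrt D)=O(\Lambda)$. So assume $\Lambda\le n$, and take θ from Lemma 5.1 with $r=n^7$.

Fix $x\ne0$ in the stated box and an integer $1\le\tau\le r$. Average (5.1) over $x,2x,\dots,\tau x$ and apply (5.2):
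$$\Pr\big(\mathrm{dist}(\langle\theta,x\rangle,2\pi\mathbb Z)\ge1/\tau\big)\le50\Lambda\tau g(x)/r. \tag{E.1}$$
Taking $x=e_i$ and $\tau=n^2$ shows that $\|\theta\|_\infty<n^{-2}$, except with probability $50n^5/r\le0.01$. On this event $|\langle\theta,x\rangle|\le1$ throughout the box. Put $w=r\theta$ on this event, and $w=0$ otherwise.

We have $|\langle w,x\rangle|\le r$. For $1\le\lambda\le r$, taking $\tau=\lceil r/\lambda\rceil$ in (E.1) gives
$$\Pr(|\langle w,x\rangle|\ge\lambda)\le100\Lambda g(x)/\lambda .$$
Integrating this tail from $100\Lambda g(x)\ge1$ gives
$$\mathrm E|\langle w,x\rangle|^\alpha\le(100\Lambda g(x))^\alpha(1+\ell),\qquad\ell=\min(1/\Delta,\ln r).$$

For the other direction, take $\tau=\lceil r/g(x)\rceil\le2r/g(x)$. Then
$$0.1\le\psi_r(\tau x)\le0.02+2\,\mathrm E\min\big(1,|\langle w,x\rangle|/g(x)\big).$$
Hence $\mathrm E|\langle w,x\rangle|^\alpha\ge0.04\,g(x)^\alpha$.

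Let $T$ have one row $(25\Pr(w=w_0))^{1/\alpha}w_0$ for each value $w_0$ of $w$. Then
$$g(x)\le\|Tx\|_\alpha\le O(\Lambda)(1+\ell)^{1/\alpha}g(x).$$
Finally, $(1+\ell)^{1/\alpha}\le(1+\ell)e^{2\Delta\ell}\le e^2(1+\ell)$. □
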